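# Learning the Base Measure of a Persistent Gamma Shot Noise Cox Process: A Cube-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the spatiotemporal gamma shot noise Cox process, a base measure $H$ governs where and how often new latent centres appear. The accuracy with which $H$ can be learned from $T$ frames is determined when the persistence $\rho$ is close or equal to one. Let $m=\min\{T,(1-\rho)^{-1}\}$, and let $\alpha$ bound the total mass of $H$. The minimax rate for the total mass, and for every other polynomial moment, is shown to be $(m^{a+o(1)}/T)^{1/2}$. Here $a=\min(\alpha,1)$ on the line and $a=\min(\alpha,1/3)$ in every higher dimension. In particular, at the unit root with $\alpha\ge1$, no polynomial rate is attainable from counts or from locations on a line, whereas planar locations give the rate $T^{-1/3+o(1)}$. The estimators are explicit.

## 1 Introduction

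Bassetti, Casarin, Iacopini and Peruzzi (2023), henceforth BCIP, made the Poisson-gamma random field of Wolpert and Ickstadt (1998) dynamic. They drive it by a measure-valued version, called M-ARG, of the autoregressive gamma process of Gouriéroux and Jasiak (2006). Latent centres are born according to a base measure $H$, their weights evolve by branching, and events are scattered around them. BCIP derive the moments of this process and fit it to wildfire records, where they find substantial persistence.

This article asks what persistence costs. When $\rho$ is near one, almost all events come from a few old and heavy centres. The information on $H$ lies in the young and light centres, whose events are unlabelled and overlap with all the others. *How much of that information can be recovered, and do the event locations help?*

For scalar branching processes the answer is discouraging. At the unit root, in the transient case, the weighted least squares estimator of the immigration mean converges at rate $(\log T)^{-1/2}$ (Wei and Winnicki, 1990). In the spatial model the total counts already carry the parameter $H(\Theta)$, and the centres are placed independently of their weights. One might therefore expect blurred locations to add little.

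We obtain three results. First, in dimension $d\ge2$ the locations give the rate $T^{-1/3+o(1)}$ at the unit root, whatever the total mass. Below the unit root, they raise the effective sample size from the $T(1-\rho)$ of the sample mean to $T(1-\rho)^{1/3+o(1)}$. Second, the exponent $1/3$ is optimal unless the total mass is below $1/3$, in which case it is better to wait for empty frames. Third, in dimension one the locations give no polynomial gain at all.

Section 2 describes the model and earlier work. Section 3 states the minimax rates. Section 4 constructs the estimators, and Section 5 gives the information bounds. Section 6 concludes. All proofs are in the Appendix.

## 2 Persistent Poisson-Gamma Random Fields

### 2.1 The Model

Let $\Theta=[0,1]^d$, and let $K_\theta$ be the $\mathcal N_d(\theta,\phi^2I)$ density on $\mathbb R^d$. For a measure $\mu$, write $\mu(f)=\int f\,d\mu$, $|\mu|=\mu(1)$ and $K\mu=\int K_\theta\,\mu(d\theta)$. Starting from $W_0=0$, the time-homogeneous SN-M-ARG(1) process is

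$$
V_{t+1}\mid W_t\sim \mathrm{PP}(\beta W_t),\qquad W_{t+1}\mid V_{t+1}\sim\mathcal{G}a\mathrm P(H+V_{t+1},c^{-1}),\qquad N_t\mid W_t\sim\mathrm{PP}(KW_t).
$$

Here PP is a Poisson process, and $\mathcal Ga\mathrm P$ is a gamma random measure with the given base measure and rate. Only the frames $N_1,\dots,N_T$ are observed, and their law is $\mathbb P_H$.

The constants $c,\phi>0$ are fixed and known. The persistence $\rho=\beta c\in[1/2,1]$ is known and may depend on $T$. The *memory* of the record is

$$m=\min\{T,(1-\rho)^{-1}\}.$$

All limits are along arbitrary sequences $(T,\rho)$ with $m\to\infty$. We write $C$ for a constant and $Q$ for a deterministic factor of size $m^{o(1)}$. Both may change from line to line, and both are uniform in $T$, $\rho$ and the class of measures $H$ considered.

Put $c_h=c(1+\rho+\dots+\rho^{h-1})$, so that $ch\rho^h\le c_h\le ch$, and $c_h\asymp h\wedge m$ for $h\le T$. By BCIP, Proposition 3.1, given $W_t$ the measure $W_{t+h}$ is a sum of independent parts:

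- a $\mathcal Ga\mathrm P(H,c_h^{-1})$ measure;
- for each atom $w\delta_\theta$ of $W_t$, an atom at $\theta$ of weight $\mathcal Ga(Z,c_h^{-1})$, where $Z\sim\mathcal Poi(\rho^hw/c_h)$.

Hence $W_t\sim\mathcal Ga\mathrm P(H,c_t^{-1})$, whose atoms have intensity $w^{-1}e^{-w/c_t}dw\,H(d\theta)$, and

$$
\mathrm E\{W_{t+h}(f)\mid W_t\}=\rho^hW_t(f)+c_hH(f),\qquad \mathrm{var}\{W_{t+h}(f)\mid W_t\}=2\rho^hc_hW_t(f^2)+c_h^2H(f^2).\tag{1}
$$

### 2.2 A Representation by Families

Set $\lambda=-\log\rho\le2/m$ and $\sigma=c\lambda/(1-\rho)\in[c,2c]$, with $\sigma=c$ when $\rho=1$. Extend $c_h=\sigma\int_0^he^{-\lambda s}ds$ to real $h$. The transition of a single weight is then that of the *Feller diffusion*

$$dx_t=-\lambda x_t\,dt+(2\sigma x_t)^{1/2}dB_t .$$

We use the excursion decomposition of Pitman and Yor (1982); see Fu and Li (2004) for measure-valued versions. Put $v(t)=\int_0^te^{\lambda s}ds$. Take a Poisson process of *families* $(\theta,s,\zeta)$, with location $\theta$, birth time $s>0$ and lifetime $\zeta>0$, of intensity

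$$H(d\theta)\,ds\,e^{\lambda\zeta}v(\zeta)^{-2}d\zeta\ \le\ H(d\theta)\,ds\,\zeta^{-2}d\zeta. \tag{2}$$

Independently for each family, let $\mathbf b$ be a four-dimensional Brownian bridge from $0$ to $0$ of length $v(\zeta)$. Give the family the weight $w_{s+t}=\frac\sigma2e^{-\lambda t}|\mathbf b(v(t))|^2$ for $0\le t\le\zeta$, and weight zero at other times.

Then $W_t=\sum w_t\delta_\theta$ is Markov with the transitions above. Given the weights up to time $t$, the families alive at $t$ continue as independent Feller diffusions, independently of later births. This is the cited decomposition when $\lambda=0$. The general case follows from the transformation $W_t\mapsto e^{-\lambda t}W_{v(t)}$.

By Itô's formula, a family with given $s$ and $\zeta\le m$ satisfies

$$dw_t=(g_t-\lambda w_t)\,dt+(2\sigma w_t)^{1/2}dB_t,\qquad \mathrm Eg_t^2\le C,\qquad \mathrm E\sup_tw_t^2\le C\zeta^2. \tag{3}$$

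Here $g_{s+t}=2\sigma-\sigma|\mathbf b(v(t))|^2/\{v(\zeta)-v(t)\}$ while the family is alive, and $g=0$ otherwise.

### 2.3 Comparison with Earlier Work

The closest results concern directly observed scalar processes: see Wei and Winnicki (1990), Overbeck (1998), and Lu (2026a,b) for recent work at the unit root. The two estimators of Section 4.1 are elementary versions of ideas from that literature. The estimator of Section 4.2 is a matrix analogue of the Wei–Winnicki estimator, which weights increments by $(1+X_t)^{-1}$. We claim as new the cube-root rate and the lower bounds for spatial data.

For measure-valued signals, Papaspiliopoulos, Ruggiero and Spanò (2016) and Ascolani, Lijoi and Ruggiero (2023) study filtering and smoothing with a known base measure and no blur. Nguyen (2016) gives rates for a Dirichlet base measure from independent blurred groups. None of these works addresses the cost of persistence.

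Several tools are borrowed:

- Hermite estimates of moments (Lindsay, 1989; Wu and Yang, 2020);
- regularised inverse moment matrices (Marx et al., 2021);
- pre-averaging of noisy increments (Jacod et al., 2009);
- Chebyshev needle polynomials, and the triangular coupling of Knothe and Rosenblatt;
- coupling by a feedback drift (Hairer, 2002).

That Gaussian mixtures can be easier to learn in higher dimension was observed by Anderson et al. (2014).

## 3 Minimax Rates

Fix $0<\alpha\le M$. Let $\mathcal H$ be the class of measures on $\Theta$ with total mass at most $\alpha$ and density at most $M$. Define

$$
a=\begin{cases}\min(\alpha,1),&d=1,\\ \min(\alpha,1/3),&d\ge2,\end{cases}\qquad\qquad r_T=(m^a/T)^{1/2}.
$$

**Proposition 3.1 (Main result).** *Let $f$ be a nonzero polynomial. There are estimators $\hat H(f)$ such that, for every $\delta>0$,*

$$\sup_{H\in\mathcal H}\mathbb P_H\{|\hat H(f)-H(f)|>m^{\delta}r_T\}\to0 .$$

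*Conversely, for every $\delta>0$, with the infimum over all estimators,*

$$\liminf\ \inf_{\hat\psi}\ \sup_{H\in\mathcal H}\mathbb P_H\{|\hat\psi-H(f)|>m^{-\delta}r_T\}\ge1/2 .$$

**Corollary 1.** *If only the counts $|N_1|,\dots,|N_T|$ are observed, Proposition 3.1 holds for $f=1$ with $a=\min(\alpha,1)$, in every dimension.*

At the unit root, the rates for the total mass are therefore as follows, up to factors $T^{o(1)}$.

| Data | $\alpha\le1/3$ | $1/3<\alpha<1$ | $\alpha\ge1$ |
|---|---|---|---|
| Counts, or locations with $d=1$ | $T^{-(1-\alpha)/2}$ | $T^{-(1-\alpha)/2}$ | no polynomial rate |
| Locations with $d\ge2$ | $T^{-(1-\alpha)/2}$ | $T^{-1/3}$ | $T^{-1/3}$ |

*Remark 1 (Heuristics).* A family of lifetime $u$ produces about $u^2$ events. During its life the old centres produce about $mu$ events, with Poisson noise $(mu)^{1/2}$. The family is thus visible when $u\ge m^{1/3}$, and about $Tm^{-1/3}$ families live that long. To reach this limit one must also cancel the much larger fluctuations of the old weights. There are about $\log m$ old centres, so a polynomial of degree about $(\log m)^{1/d}$ can vanish at all of them. Deblurring a polynomial of degree $D$ costs a factor $D^{O(D)}$, which at this degree is $m^{o(1)}$ only if $d>1$.

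## 4 Inference

For a polynomial $f$, put $\tilde f(y)=\mathrm Ef(y+i\phi Z)$, where $Z\sim\mathcal N_d(0,I)$. If $f$ has degree at most $D$, with $D\ge2$, then for $\theta\in\Theta$,

$$\int\tilde fK_\theta=f(\theta),\qquad\int\tilde f^2K_\theta\le D^{CD}\sup_\Theta f^2. \tag{4}$$

The inequality follows from the Gaussian moments, because the monomial coefficients of $f$ are at most $C^D\sup_\Theta|f|$ in absolute value.

### 4.1 Two Elementary Estimators

The first estimator is a sample mean. The second uses only the increments that follow an empty frame. With $I_t=1\{|N_t|=0\}$ and $I_0=1$, set

$$
\hat H_1(f)=\frac{\sum_{t=1}^TN_t(\tilde f)}{\sum_{t=1}^Tc_t},\qquad 
\hat H_2(f)=\frac{\sum_{t=0}^{T-2}I_t\{N_{t+2}(\tilde f)-\rho N_{t+1}(\tilde f)\}}{c\sum_{t=0}^{T-2}I_t}.
$$

**Proposition 4.1.** *Uniformly over $|H|\le\alpha$, the error of $\hat H_1(f)$ is $O_P\{(m/T)^{1/2}\}$, and that of $\hat H_2(f)$ is $O_P\{(m^\alpha/T)^{1/2}\}$.*

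### 4.2 Matrix-Weighted Least Squares

Set

$$L=\lceil m^{1/3}\rceil,\qquad n=\lfloor T/(3L)\rfloor,\qquad D=\lceil\log m/(\log\log m)^2\rceil .$$

Note that $D^{CD}=m^{o(1)}$. Let $\mathbf p$ be the vector of product Legendre polynomials of total degree at most $D$, orthonormal in $L^2(\Theta)$. Write $\Gamma(\mu)=\mu(\mathbf p\mathbf p^\top)$ and $\bar N_s=L^{-1}\sum_{j=1}^LN_{s+j}$, and define $\bar W_s$ likewise.

Cut the record into blocks of length $3L$, starting at $s_k=3kL$ for $0\le k<n$. The first third of a block supplies a weight matrix, and the rest supplies an increment. Let $\hat\Gamma_k$ be the matrix $\bar N_{s_k}(\widetilde{\mathbf p\mathbf p^\top})$ with its negative eigenvalues replaced by zero. Define

$$
A_k=(I+\hat\Gamma_k/L)^{-1},\qquad Y_k=\frac{\bar N_{s_k+2L}(\tilde{\mathbf p})-\rho^L\bar N_{s_k+L}(\tilde{\mathbf p})}{c_L},\qquad \hat H_3(\mathbf p)=\Big(\sum_kA_k\Big)^{-1}\sum_kA_kY_k .
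$$

This defines $\hat H_3(f)$ by linearity. The matrix $A_k$ suppresses polynomials that are large at the currently heavy centres, without locating those centres.

**Proposition 4.2.** *Fix $\gamma>1$ and $M'<\infty$. Consider the measures with $|H|\le\alpha$ that give mass at most $M'\varrho^\gamma$ to every ball of radius $\varrho$. Uniformly over them,*

$$\hat H_3(f)-H(f)=O_P\{(m^{1/3+o(1)}/T)^{1/2}\}.$$

This covers $\mathcal H$ when $d\ge2$. It also covers fractal base measures with any exponent $\gamma>1$.

## 5 Information Bounds

Write $\mathsf h^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$ for the squared Hellinger distance. We reduce the lower bound to the problem of detecting a single family.

**Definition 5.1.** Let $u=2^i\le m/100$ with $i\in\mathbb Z$, and let $t\in u\mathbb N_0$.

- The *window* is $(t,t+4u]$. Its *output* consists of the frames at its integer times, together with $W_{t+4u}$.
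- The *cell* is the set of families $\Theta\times(t,t+u]\times(u,2u]$. All of them die by time $t+3u$.
- $P^\mu$ is the law of the output when $W_t=\mu$ and no family is born in the window. $P^\mu_x$ is its law when only the family $x$ is born.

The *visibility* of the cell is $\eta_{u,t}(\mu)=\sup_x\mathsf h^2(P^\mu_x,P^\mu)$, with the supremum over the cell. Inside expectations, it may be replaced by any measurable upper bound.

**Proposition 5.1 (Reduction).** *If $|H_0|\le\alpha$ and $H_0\le H_1\le(1+\varepsilon)H_0$ with $\varepsilon\le1$, then*

$$
\mathsf h(\mathbb P_{H_1},\mathbb P_{H_0})\le C\varepsilon\Big[(T/m)^{1/2}+\sum_u\Big\{\sum_{t\in u\mathbb N_0,\ t<T}\mathrm E_{H_0}\eta_{u,t}(W_t)\Big\}^{1/2}\Big].
$$

In every dimension, a family can be hidden by the Poisson noise of the old centres.

**Proposition 5.2 (Masking by events).** *If $u\ge1$, then $\eta_{u,t}(\mu)\le C\min(1,u^3/|\mu|)$. If $u<1$, then $\eta_{u,t}(\mu)\le Cu\min(1,1/|\mu|)$, and $\eta_{u,t}=0$ unless the window contains an integer.*

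On the line, the old weights can also imitate the family, and $u^3$ is replaced by $u$. Fix $\delta_1\in(0,1)$ and put

$$J=\lceil20/\delta_1\rceil,\qquad D_1=\lceil10\log m/\log\log m\rceil,\qquad k=2^JD_1+1 .$$

Let $b(\mu)$ be the largest $b\le m$ such that $\mu$ has $k$ atoms of weight at least $b$ at mutual distances at least $1/(k\log k)$. Set $b(\mu)=0$ if there are no such atoms.

**Proposition 5.3 (Masking by weights).** *If $d=1$, $u\ge1$ and $m$ is large, then $\eta_{u,t}(\mu)\le2m^{\delta_1}\min\{1,u/b(\mu)\}$.*

## 6 Discussion

Near the unit root, planar data can contain polynomially more information about the birth of centres than their counts do. The gain depends on $H$ being spread out. For the grid specification $H=\sum_j\alpha_j\delta_{\theta_j}$ fitted by BCIP, the data are a randomisation of independent count series, one for each node. By Corollary 1, a node mass $\alpha_j\ge1$ then admits no polynomial rate at the unit root.

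The results identify exponents only. The factor $m^{o(1)}$ in Proposition 4.2 may be large for records of realistic length, and no claim is made about finite samples. The lower bounds remain valid when $c$, $\rho$ and $\phi$ are unknown, but the estimators use these parameters. Adaptation to them, and the optimal rate for the whole density of $H$, are left open.

## Appendix A. Proofs

Let $\mathcal F_t$ be generated by $(W_s,N_s)_{s\le t}$. Matrix norms $\|\cdot\|$ are Frobenius norms. We use the following standard facts.

- The distance $\mathsf h$ does not increase under randomisation, and $\mathsf h^2$ is jointly convex.
- $\mathrm{TV}\le\mathsf h$, $\mathsf h^2\le2\mathrm{TV}$ and $\mathsf h^2\le\mathrm{KL}\le\chi^2$.
- Poisson processes with intensities $\Lambda,\Lambda'$ satisfy $\mathsf h^2\le\int(\sqrt\Lambda-\sqrt{\Lambda'})^2$ and $\mathrm{TV}\le\int|\Lambda-\Lambda'|$.

### Proof of Proposition 4.1

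The estimator $\hat H_1(f)$ is unbiased, and its denominator is at least $Tm/C$. By (1), $\mathrm{cov}\{W_t(f),W_{t+h}(f)\}=\rho^hc_t^2H(f^2)$. Including the Poisson noise, the numerator has variance at most $CTm^3$. This proves the first claim.

For the second, put

$$\xi_t=N_{t+2}(\tilde f)-\rho N_{t+1}(\tilde f)-cH(f),\qquad U=\sum_{t=0}^{T-2}(1+c_t)^{-|H|}\ge Tm^{-\alpha}/C .$$

By (1) and (4), $\mathrm E(\xi_t\mid\mathcal F_t)=0$ and $\mathrm E(\xi_t^2\mid\mathcal F_t)\le C(1+|W_t|)$. The even and the odd terms of $\sum I_t\xi_t$ each form a martingale. Hence

$$\mathrm E\Big(\sum I_t\xi_t\Big)^2\le C\sum\mathrm E\{(1+|W_t|)e^{-|W_t|}\}\le CU .$$

The process regenerates whenever $|N_t|=|V_{t+1}|=0$, an event of probability $\{1+(1+\beta)c_t\}^{-|H|}$. Let $Z\le\sum I_t$ count these times in $[0,T-2]$. Then $Z\ge1$ and $\mathrm EZ\ge U/C$.

The gaps between regenerations are i.i.d., so $\Pr(Z>ij)\le\Pr(Z>j)^i$. Summing over $i\ge0$ gives $\Pr(Z\le j)\le j/\mathrm EZ$. Thus $U/Z=O_P(1)$, and the error of $\hat H_2(f)$ is $O_P(U^{-1/2})$. ∎

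### An Interpolation Lemma

**Lemma A.1.** *Let $H$ be as in Proposition 4.2, and let $S$ be a Poisson process with intensity at most $\kappa H$, where $\kappa=C\log m$. With probability $1-o(1)$, uniformly in $H$, there are polynomials $(l_\theta)_{\theta\in S}$ of degree at most $D$ such that*

$$l_\theta(\theta')=1\{\theta=\theta'\}\quad(\theta'\in S),\qquad\sum_{\theta\in S}\sup_\Theta|l_\theta|\le\kappa^C.$$

*Proof.* Fix $\nu\in(1/\gamma,1)$ and put $\varrho=\kappa^{-\nu}$. Fix an integer $j$ with $\kappa(\kappa\varrho^\gamma)^j\to0$. By first moment bounds, the following hold with probability $1-o(1)$:

- $S$ has at most $\kappa^2$ points;
- no two points are within distance $\kappa^{-3}$;
- no point has $j$ others within distance $\varrho$.

Let $\mathsf T$ be the Chebyshev polynomial of degree $\lceil\varrho^{-1}\log^2\kappa\rceil$. Then $\mathsf T(1+\varrho^2/d)\ge\frac12\exp(C^{-1}\log^2\kappa)$. Define

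$$
l^0_\theta(x)=\frac{\mathsf T\{1+(\varrho^2-|x-\theta|^2)/d\}}{\mathsf T(1+\varrho^2/d)}\prod_{\theta'\in S:\ 0<|\theta'-\theta|<\varrho}\frac{|x-\theta'|^2}{|\theta-\theta'|^2}.
$$

This polynomial has degree $O(\kappa^\nu\log^2\kappa)=o(D)$ and is bounded by $(d\kappa^6)^j$ on $\Theta$. It equals one at $\theta$ and vanishes at the other points within distance $\varrho$. At the remaining points of $S$, the argument of $\mathsf T$ in the numerator lies in $[0,1]$, so $|l^0_\theta|$ is smaller than any power of $1/\kappa$.

The matrix $\{l^0_\theta(\theta')\}$ is therefore within $1/2$ of the identity in the maximum row sum norm. Applying its inverse to $(l^0_\theta)$ gives $(l_\theta)$. ∎

### Proof of Proposition 4.2

The dimension of $\mathbf p$ and $\sup_\Theta|\mathbf p|$ are at most $Q$. Also $c_L\asymp L$ and $\mathrm E|W_t|\le Cm\le CL^3$. Projection onto the positive semidefinite cone is a contraction, so (4) gives

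$$\mathrm E\|\hat\Gamma_k-\Gamma(\bar W_{s_k})\|^2\le Qm/L\le QL^2. \tag{5}$$

*Step 1: the noise.* Put $t_k=s_k+L$. The matrix $A_k$ is $\mathcal F_{t_k}$-measurable, and $\mathrm E(Y_k\mid\mathcal F_{t_k})=H(\mathbf p)$ by (1). So the vectors $A_k\{Y_k-H(\mathbf p)\}$ are martingale differences.

The vector $c_L\{Y_k-H(\mathbf p)\}$ is a sum of two uncorrelated parts. The first is the average over $t_k<t\le t_k+L$ of

$$W_{t+L}(\mathbf p)-\mathrm E\{W_{t+L}(\mathbf p)\mid W_t\}.$$

By (1) and Jensen's inequality, its covariance given $\mathcal F_{t_k}$ is at most $2c_L\Gamma(W_{t_k})+3c_L^2\Gamma(H)$. The second part is Poisson noise, with conditional covariance at most $QL^{-1}(|W_{t_k}|+L)I$. Hence

$$\mathrm{cov}(Y_k\mid\mathcal F_{t_k})\preceq CL^{-1}\Gamma(W_{t_k})+Q(1+|W_{t_k}|/L^3)I. \tag{6}$$

We next compare $\Gamma(W_{t_k})$ with $\hat\Gamma_k$. Let $s_k<s\le t_k$. An atom of weight $w$ at time $s$ has at time $t_k$ a weight $w'$ with mean at most $w$ and variance at most $2cLw$. Since

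$$(w'-2w)^+\le\min\{w',(w'-\mathrm Ew')^2/(4w)\},$$

we get $\mathrm E(w'-2w)^+\le\min(w,cL)$. Adding the new atoms,

$$\mathrm E|(W_{t_k}-2W_s)^+|\le\alpha cL+\alpha\int_0^\infty\min(w,cL)\,w^{-1}e^{-w/c_s}dw\le CL\log m .$$

Average over $s$ and use (5). This gives $\Gamma(W_{t_k})\preceq2\hat\Gamma_k+\xi_kI$ for a random $\xi_k\ge0$ with $\mathrm E\xi_k\le QL$. Now $A_k\preceq I$ and $A_k\hat\Gamma_kA_k\preceq LI$. By (6), each martingale difference has second moment at most $Q$, and so

$$\mathrm E\Big|\sum_kA_k\{Y_k-H(\mathbf p)\}\Big|^2\le Qn. \tag{7}$$

*Step 2: the design.* Let $S_k$ be the set of atoms of $W_{s_k}$ of weight at least one. The other atoms have expected total weight at most $\alpha$, so $\mathrm E\bar W_{s_k}(\Theta\setminus S_k)\le CL$. By (5), there are random variables $\xi'_k$ with $\mathrm E\xi_k'\le Q$ such that

$$v^\top A_k^{-1}v\le\xi'_k|v|^2\quad\text{whenever }v^\top\mathbf p\text{ vanishes on }S_k. \tag{8}$$

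Pair each $k<n/\log m$ with $k'=k+\lfloor n/2\rfloor$. Call the pair *good* if the three conditions below hold. Each has probability $1-o(1)$, uniformly in $k$.

1. $S_k\cap S_{k'}=\emptyset$. Indeed, with $h=s_{k'}-s_k$, the probability that some atom survives from $s_k$ to $s_{k'}$ is at most $\rho^h\mathrm E|W_{s_k}|/c_h\le\alpha s_k/h=O(1/\log m)$.
2. The conclusion of Lemma A.1 holds for $S_k\cup S_{k'}$. Weight paths are independent of locations, so this set is Poisson with intensity at most $C(\log m)H$.
3. $\xi'_k+\xi'_{k'}\le Q\log m$, by Markov's inequality.

Take a good pair and any vector $v$. Define $v_2$ by $v_2^\top\mathbf p=\sum_{\theta\in S_k}\{v^\top\mathbf p(\theta)\}l_\theta$, and put $v_1=v-v_2$. Then $v_1^\top\mathbf p$ vanishes on $S_k$, $v_2^\top\mathbf p$ vanishes on $S_{k'}$, and $|v_1|+|v_2|\le Q|v|$. By Cauchy–Schwarz and (8),

$$
|v|^4=(v^\top v_1+v^\top v_2)^2\le v^\top(A_k+A_{k'})v\,\big(v_1^\top A_k^{-1}v_1+v_2^\top A_{k'}^{-1}v_2\big)\le Q|v|^2\,v^\top(A_k+A_{k'})v .
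$$

Thus $A_k+A_{k'}\succeq I/Q$. By Markov's inequality, at least half of the pairs are good with probability $1-o(1)$. On that event $\sum_kA_k\succeq(n/Q)I$. Together with (7), the error is $O_P(Qn^{-1/2})$, as claimed. ∎

### Proof of Proposition 5.1

Data under $H_1$ are data under $H_0$ plus the events of independent extra families with base measure $H_1-H_0$. Divide the extra families into classes. For $i=0,1,2,3$, class $(u,i)$ is the union of the cells with $t\in iu+4u\mathbb N_0$. One further class contains the remaining families, whose lifetimes exceed $m/100$.

Adding independent events is a randomisation. By the triangle inequality, $\mathsf h(\mathbb P_{H_1},\mathbb P_{H_0})$ is therefore at most the sum of the distances produced by adding each class alone. The passage to infinitely many classes is valid because, by (2) and (3), families with $\zeta\le\zeta_0$ produce at most $CT\zeta_0$ events in expectation.

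For the long-lived class, reveal the triples $(\theta,s,\zeta)$ with $s\le T$. By (2) their total intensity is at most $100\alpha T/m$. The squared distance is thus at most $C\varepsilon^2T/m$.

Now fix a class $(u,i)$. Its windows are disjoint and consecutive. Enlarge the data to include all their outputs and the initial state $W_{iu}$. No extra family is alive at an endpoint $t$, so $W_t$ has the same law under both hypotheses. Given the past, the next output depends only on $W_t$. By the chain rule for KL, it suffices to show that the conditional $\chi^2$ divergence of one output, given $W_t=\mu$, is at most $C\varepsilon^2\eta_{u,t}(\mu)$.

Let $X$ be the set of all triples in the cell. Under $H_0$, its size $|X|$ is Poisson with mean at most $\alpha$. Adding the extra families multiplies the law of $X$ by a density $\Lambda(X)$ with $|\Lambda(X)-1|\le C\varepsilon2^{|X|}$.

Given $X$, the output has the same law $P_X$ under both hypotheses. The marginal law of $W_{t+4u}$ does not depend on $X$, and the frames have conditional densities. So the laws $P_X$ have densities $p_X$ with respect to a common measure. Inserting families one at a time, and treating all other births as a randomisation, gives

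$$\mathsf h(P_X,P_{X'})\le(|X|+|X'|)\,\eta_{u,t}(\mu)^{1/2}.$$

Let $X'$ be an independent copy of $X$ under $H_0$, and write $\Lambda'=\Lambda(X')$. The two output densities differ by

$$\mathrm E(\Lambda p_X)-\mathrm Ep_X=\tfrac12\mathrm E\{(\Lambda-\Lambda')(p_X-p_{X'})\}.$$

By Cauchy–Schwarz, the square of this difference is at most $\mathrm E\{(\Lambda-\Lambda')^2(\sqrt{p_X}-\sqrt{p_{X'}})^2\}\,\mathrm Ep_X$. Divide by $\mathrm Ep_X$ and integrate:

$$\chi^2\le\mathrm E\{(\Lambda-\Lambda')^2(|X|+|X'|)^2\}\,\eta_{u,t}(\mu)\le C\varepsilon^2\eta_{u,t}(\mu).\qquad∎$$

### Proof of Proposition 5.2

Let $w$ be the weight of the inserted family, and let $G_s$ be the total weight at time $s$ of the descendants of $\mu$. The function $K_*=\inf_{\theta\in\Theta}K_\theta$ satisfies $\sup_\theta\int K_\theta^2/K_*\le C$. The background intensity in frame $j$ is at least $G_jK_*$. Given all weight paths, the squared Hellinger distance is therefore at most

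$$\min\Big\{2,\ \sum_jw_j,\ C\sum_jw_j^2/G_j\Big\},$$

where $j$ runs over the integers in the window.

The process $e^{\lambda(s-t)}G_s$ is a martingale with variance at most $Cu|\mu|$ on the window, and $4u\lambda\le0.08$. By Doob's inequality, $\Pr(\inf G_s<|\mu|/2)\le Cu/|\mu|$.

Off this event, use the third bound. On it, use the first bound if $u\ge1$ and the second if $u<1$. Since $w$ and $G$ are independent, (3) gives $Cu^3/|\mu|$ and $Cu^2/|\mu|$ respectively. Using the first or second bound throughout gives $2$ and $Cu$ respectively. ∎

### Proof of Proposition 5.3

Write $b=b(\mu)$. We may assume $m^{\delta_1}u\le b\le m$, since otherwise the claim follows from $\mathsf h^2\le2$. It then suffices to prove $\eta_{u,t}(\mu)\le Qu/b$. As $t$ is an integer, take $t=0$.

Let $z_1<\dots<z_k$ be the separated atoms. By the branching property, the descendants of $\mu-b\sum_i\delta_{z_i}$ make an independent addition to the output. We may therefore assume $\mu=b\sum_i\delta_{z_i}$.

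*Step 1: coordinates.* Let $\mathbf q=(q_0,\dots,q_{k-1})^\top$ be the orthonormal polynomials of the measure $\sum_i\delta_{z_i}$, with $\deg q_j=j$. The matrix $\{q_j(z_i)\}$ is orthogonal, so $|q_j(z_i)|\le1$. Lagrange interpolation gives

$$\sup_{[0,1]}|q_j|\le\sum_{i=1}^k\frac{(k\log k)^{k-1}}{(i-1)!\,(k-i)!}\le(C\log k)^k\le Q .$$

For a measure $\nu$, let $R(\nu)$ be the lower triangular Cholesky factor of $2\sigma\nu(\mathbf q\mathbf q^\top)$.

On symmetric matrices $\Sigma$ with spectrum in $[\sigma b,5\sigma b]$, the Cholesky map is Lipschitz with constant $Cb^{-1/2}$. Indeed, this set is convex, and $dR=R\,\Phi(R^{-1}d\Sigma\,R^{-\top})$, where $\Phi$ keeps the lower triangle and halves the diagonal. Moreover, rows $0,\dots,j$ of $R$ are given by the Cholesky factor of the corresponding leading block of $\Sigma$.

*Step 2: the coupling.* Let $x_{1,s},\dots,x_{k,s}$ be independent Feller diffusions started at $b$. Let $w$ be the weight of the inserted family, located at $\theta$, and put $\mu_s=\sum_ix_{i,s}\delta_{z_i}+w_s\delta_\theta$. By (3) and Lévy's characterisation, while all $x_i$ are positive,

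$$d\mu_s(\mathbf q)=\{g_s\mathbf q(\theta)-\lambda\mu_s(\mathbf q)\}\,ds+R(\mu_s)\,d\mathbf B_s$$

for a $k$-dimensional Brownian motion $\mathbf B$.

Define an imitation $\mu'_s=\sum_ix'_{i,s}\delta_{z_i}$, with no atom at $\theta$ added, by $\mu'_0=\mu$ and

$$d\mu'_s(\mathbf q)=\{g_s\mathbf q(\theta)+\omega\Delta_s-\lambda\mu'_s(\mathbf q)\}\,ds+R(\mu'_s)\,d\mathbf B_s, \tag{9}$$

where $\Delta_s=(\mu_s-\mu'_s)(\mathbf q)$ and $\omega=u^{-1}\log^2m$.

Put $s_*=4u-1/2$. Use (9) up to the time $\tau$ at which one of the following first occurs: some $x_i$ or $x'_i$ leaves $(b/2,3b/2)$; or $w_s|\mathbf q(\theta)|^2$ reaches $b$; or $s=s_*$. Before $\tau$, both covariance matrices have spectrum in $[\sigma b,5\sigma b]$. So (9) has Lipschitz coefficients and a strong solution. After $\tau$, let the $x'_i$ run as independent Feller diffusions. Let $P'$ be the law of the output generated by $\mu'$.

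*Step 3: the low moments stay close.* Before $\tau$,

$$d\Delta=-(\omega+\lambda)\Delta\,ds+\{R(\mu_s)-R(\mu'_s)\}\,d\mathbf B .$$

Let $\Delta^{(j)}$ and $\mathbf q^{(j)}$ consist of the coordinates $0,\dots,j$, and put $e_j(s)=\mathrm E\{|\Delta_s^{(j)}|^2;\,s\le\tau\}$. Itô's formula for $e^{2\omega s}|\Delta^{(j)}_s|^2$ and Step 1 give

$$e_j(s)\le\frac Cb\int_0^se^{-2\omega(s-r)}\,\mathrm E\big\{\|(\mu_r-\mu'_r)(\mathbf q^{(j)}\mathbf q^{(j)\top})\|^2;\,r\le\tau\big\}\,dr. \tag{10}$$

First take $j=k-1$. By orthogonality, $|x-x'|=|\Delta-w\mathbf q(\theta)|$. The squared norm in (10) is thus at most $Q(|\Delta_r|^2+w_r^2)$. By (3), $\mathrm Ew_r^2\le Cu^21\{r\le3u\}$. Also $Q/b\le\omega$ for large $m$. Gronwall's inequality yields

$$\sup_se_{k-1}(s)\le u^2,\qquad e_{k-1}(s_*)\le u^2e^{-\omega u/2}\le m^{-8}. \tag{11}$$

Next let $2j\le k-1$. Each entry of $\mathbf q^{(j)}\mathbf q^{(j)\top}$ has degree at most $2j$, and has norm at most one in $L^2(\sum_i\delta_{z_i})$. Its integral against $\mu_r-\mu_r'$ is therefore at most $|\Delta_r^{(2j)}|$ in absolute value. So (10) gives

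$$\sup_se_j(s)\le\frac{Ck^2u}{b}\sup_se_{2j}(s)\le m^{-\delta_1/2}\sup_se_{2j}(s).$$

Each halving of the degree thus gains a power of $m$. Applying this $J$ times, starting from (11),

$$\sup_se_{D_1}(s)\le m^{-10}u^2\le m^{-8}. \tag{12}$$

*Step 4: the imitation is close to the process without insertion.* In orthogonal coordinates, (9) is the equation of $k$ independent Feller diffusions with the additional adapted drift $g_s\mathbf q(\theta)+\omega\Delta_s$ up to time $\tau$. By (3) and (11),

$$\mathrm E\int_0^\tau|g_s\mathbf q(\theta)+\omega\Delta_s|^2ds\le Qu. \tag{13}$$

The diffusion matrix is at least $\sigma bI$ before $\tau$. Apply Girsanov's theorem, with localisation and lower semicontinuity of KL. The divergence of the law of $x'$ from that of independent Feller diffusions is then at most $Qu/b$. Hence

$$\mathsf h^2(P',P^\mu)\le Qu/b. \tag{14}$$

*Step 5: the imitation is close to the process with insertion.* We couple the outputs of $(\mu_s)$ and $(\mu'_s)$. They can differ in three ways.

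(a) *Early stopping.* By (13), Doob's inequality and $\lambda b\le2$,

$$\mathrm E\sup_{s\le\tau}\big(|x_s-x_0|^2+|x'_s-x'_0|^2\big)\le Q(u^2+ub)\le Qub .$$

Also $\mathrm E\sup_sw_s\le Cu$. By Markov's inequality, $\Pr(\tau<s_*)\le Qu/b$.

(b) *Frames before $s_*$.* The Hermite expansion of the Gaussian density gives, for a signed measure $\nu$ on $[0,1]$,

$$\int|K\nu|\le\sum_{j\ge0}\frac{|\int z^j\,\nu(dz)|}{\phi^j\sqrt{j!}} .$$

Take $\nu=\mu_s-\mu'_s$ with $s\le\tau$. For $j\le D_1$ the numerator is at most $\sqrt k\,|\Delta_s^{(D_1)}|$. For all $j$ it is at most $|\mu_s|+|\mu'_s|\le4kb$, because $|\mathbf q(\theta)|^2\ge q_0^2=1/k$ implies $w_s\le kb$. Furthermore,

$$\sum_{j>D_1}\phi^{-j}(j!)^{-1/2}=m^{-5+o(1)}.$$

There are at most $4u\le m$ frames. By (12), those before $\tau$ can be made equal except with probability $Qm^{-3}$.

(c) *The endpoint.* On $\{\tau=s_*\}$ the inserted family is dead, so $|x_{s_*}-x'_{s_*}|=|\Delta_{s_*}|$. Couple the Poisson variables in the transition of Section 2.1 over the remaining time $1/2$. This makes $x_{4u}=x'_{4u}$ except with conditional probability $C\sqrt k\,|\Delta_{s_*}|$. By (11), the resulting failure probability is at most $Qm^{-4}$. When the endpoints agree, the frames at time $4u$ can be taken equal too.

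Since $u/b\ge1/m$, we obtain $\mathrm{TV}(P^\mu_x,P')\le Qu/b$, uniformly over the cell. Combining this with (14) proves the claim. ∎

### Proof of Proposition 3.1

For the upper bound, use $\hat H_2$ if $a=\alpha$. Otherwise use $\hat H_1$ if $d=1$ and $\hat H_3$ if $d\ge2$. Propositions 4.1 and 4.2 give the result.

For the lower bound we may assume $\delta<a$. Put

$$\delta_1=\delta/10,\qquad a'=a-\delta_1,\qquad\varepsilon=m^{-\delta/2}r_T\to0,\qquad\alpha_0=\alpha/(1+\varepsilon).$$

Choose a measurable $E\subseteq\Theta$ with $\int_Ef\ne0$. Let $H_0$ have constant density $\alpha_0$, and let $H_1=(1+\varepsilon1_E)H_0$. Both measures lie in $\mathcal H$, and $|H_1(f)-H_0(f)|>2m^{-\delta}r_T$ for large $m$. By Le Cam's two-point inequality, it suffices to prove $\mathsf h(\mathbb P_{H_1},\mathbb P_{H_0})\to0$.

Write $\bar t=\max(1,t\wedge m)$. We claim that under $H_0$, for $0\le t<T$,

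$$\mathrm E\eta_{u,t}(W_t)\le Cm^{2\delta_1}u\,\bar t^{\,-a'}. \tag{15}$$

For $t<1$ this is immediate from Proposition 5.2, so let $t\ge1$. The mass $|W_t|$ is gamma distributed with shape $\alpha_0\to\alpha>a'$ and scale $c_t\asymp\bar t$. Hence

$$\mathrm E\min(1,y/|W_t|)\le y^{a'}\mathrm E|W_t|^{-a'}\le C(y/\bar t)^{a'}.$$

Proposition 5.2 now gives (15) when $u<1$. It also gives (15) when $u\ge1$ and $d\ge2$, since then $3a'\le1$.

It remains to treat $d=1$ and $u\ge1$. For $1\le y\le m$, the atoms of $W_t$ of weight at least $y$ form a homogeneous Poisson process on $[0,1]$. Its rate $\vartheta$ satisfies

$$\alpha_0\{\log(c_t/y)-1\}\le\vartheta\le C\log m .$$

Select points greedily from the left, skipping a distance $1/(k\log k)$ after each one. The probability of finding fewer than $k$ points is at most

$$\Pr[\mathcal Poi\{\vartheta(1-1/\log k)\}<k]\le e^{-\vartheta+\vartheta/\log k}\,(C\log m/k)^k\le Qe^{-\vartheta}.$$

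Thus $\Pr\{b(W_t)<y\}\le Q(y/\bar t)^{a'}$. Since $a'<1$,

$$\mathrm E\min\{1,u/b(W_t)\}\le\frac um+\int_{u/m}^1\Pr\{b(W_t)<u/z\}\,dz\le Qu\,\bar t^{\,-a'}.$$

Proposition 5.3 completes the proof of (15).

Now sum over windows, using $\int_0^T\bar t^{\,-a'}dt\le CTm^{-a'}$. For $u\ge1$, bound the term $t=0$ by $2$ and the others by (15). The inner sum in Proposition 5.1 is then at most $Cm^{2\delta_1}Tm^{-a'}$, and there are $O(\log m)$ such values of $u$.

For $u<1$, only windows containing an integer contribute, and each integer lies in at most four windows. The inner sum is then at most $Cu\,m^{2\delta_1}Tm^{-a'}$, and its square root is summable over dyadic $u$. Altogether,

$$\mathsf h(\mathbb P_{H_1},\mathbb P_{H_0})\le C\varepsilon(\log m)\,m^{\delta_1}(Tm^{-a'})^{1/2}=C(\log m)\,m^{-\delta/2+3\delta/20}\to0.\qquad∎$$

### Proof of Corollary 1

For $f=1$, the estimators $\hat H_1$ and $\hat H_2$ use only the counts, which gives the upper bound. The law of the counts depends on $H$ only through $|H|$, and does not depend on $d$. The lower bound for $d=1$ therefore applies. ∎
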